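Claude

*Autonomous unpublished manuscript*

UDC 519.6

# Rational Newton-Type Methods for Roots of Unknown Multiplicity: the Best Efficiency Index with Hermitian Information Is the Golden Ratio

For each $n\ge6$ we construct a rational iteration for a real scalar equation that uses $n-3$ values of the function and three values of its first derivative. Its formulas do not contain the multiplicity. Its order exceeds the Fibonacci number $F_{n-2}$ at every root of finite multiplicity of a sufficiently smooth function. We also prove that a rational iteration with $n$ Hermitian evaluations (a derivative is used only together with all lower ones at the same point) has order above $2F_n$ for at most finitely many multiplicities. Hence the supremum of the efficiency index over such iterations, when they must serve all multiplicities, is $(1+\sqrt5)/2$.

**Key words and phrases:** nonlinear equations, multiple roots, unknown multiplicity, rational iteration, maximal order, efficiency index.

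## 1. Introduction

We study iterative methods for the equation
$$f(x)=0,\tag{1}$$
where $f$ is a smooth real function on an open interval. Zhanlav, Chuluunbaatar and Ankhbayar [1] proved that the five-evaluation method
$$y=x-\frac{f(x)}{f'(x)},\qquad z=y-\frac{f(y)}{f'(y)},\qquad x_+=y-\frac{f(y)+f(z)}{f'(y)}\tag{2}$$
has order at least five at a simple root. In fact it has order at least six, being a Newton step followed by Traub's third-order step [2]. The root must be simple: for $f(x)=x^m$, $m\ge2$, the method converges only linearly.

For simple roots the maximal order is known. Kung and Traub [3] attained $2^{n-1}$ with $n$ evaluations. Woźniakowski [4] proved this optimal for Hermitian information, and Colbrook [5] proved it optimal in general.

For a root of known multiplicity $m$ there are methods of orders eight and sixteen that use $m$-th roots [6, 7]; their drawbacks are discussed in [8]. An unknown $m$ can be estimated with logarithms [2]. If one wants a single rational formula, like (2), for all $m$, the standard device is Schröder's [9]. It replaces $f$ by $u=f/f'$, whose roots are simple; see [10, 11] for related methods. This wastes one evaluation at every point. The derivative-free Kung–Traub method applied to $u$ has order $2^{n/2-1}$. Hermite interpolation of $u$ with $k_1,\dots,k_r$ evaluations at $r$ points gives order $(k_1-1)k_2\cdots k_r\le3^{(n-1)/3}$. We know of no rational methods for all multiplicities whose order grows faster.

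Here we raise the growth rate from $\sqrt2$ (or $\sqrt[3]3$ with higher derivatives) to $\varphi=(1+\sqrt5)/2$, without second derivatives. We then show that $\varphi$ is best possible in the following class.

A *rational iteration with $n$ evaluations* is a finite loop-free program with input $x$. It may use real constants, the four arithmetic operations, sign tests, and at most $n$ values $f^{(r)}(t)$ at computed points $t$. It is *Hermitian* if $f^{(r)}(t)$ is requested only after $f(t),\dots,f^{(r-1)}(t)$. Method (2) is of this kind. An iteration has *order $p$ at multiplicity $m$* if, for every analytic $f$ on an open interval with a root $\alpha$ of multiplicity $m$, it is defined for all $x\ne\alpha$ near $\alpha$ and returns $\alpha+O(|x-\alpha|^p)$.

To describe the new method, define integers
$$v_1=\dots=v_4=1,\quad v_5=v_6=2,\quad S_k=v_1+\dots+v_k,\qquad q_k=v_k+S_{k-3},\quad v_{k+1}=q_k-2\quad(k\ge6).\tag{3}$$
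Thus $q_6,q_7,\ldots=5,7,11,17,26,40,63,\dots$. Put $\sigma_4=2$ and $\sigma_k=S_{k-3}$ for $k\ge6$.

One step computes approximations $a_4,a_6,a_7,\dots,a_n$ and returns $a_n$. Its nodes are
$$\begin{gathered}x_1=x_2=x,\qquad x_3=x_4=x+u(x)^2,\qquad s=\frac{u(x)^3}{u(x_3)-u(x)},\\ x_5=x_6=a_4+s^2,\qquad x_k=a_{k-1}+s^{v_k}\bigl(1+(-1)^ks\bigr)\quad(k\ge7).\end{gathered}\tag{4}$$
We evaluate $f$ and $f'$ at the three double nodes, and only $f$ at the others. For $t$ near $x_i$ put
$$y(t)=\ln\bigl(f(t)f(x_1)^{v_i-2}f(x_5)^{1-v_i}\bigr),\qquad\lambda_a(t)=\ln\frac{t-a}{s^{v_i}},\qquad\nu(t)=v_i.\tag{5}$$
For any function $\psi$ let $\Delta_j\psi=(-1)^{j-1}s^{S_{j-1}}\psi[x_1,\dots,x_j]$ be its scaled divided difference.

At stage $k=4,6,7,\dots,n$, a *correction* of $a$ solves the linear system
$$\mu\,\Delta_j\lambda_a+M\,\Delta_j\nu-b\,\Delta_j\frac1{t-a}=\Delta_jy,\qquad j=k-2,\ k-1,\ k,\tag{6}$$
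for $\mu,M,b$, and replaces $a$ by $a+b/\mu$. For $k=4$ we take $M=0$ and $j=3,4$ only. Stage 4 starts from $a=x-s$, and each later stage starts from the preceding result. We obtain $a_k$ after $\sigma_k$ corrections.

Finally, in the values (5) at the nodes, the logarithm is replaced by its Taylor polynomial of degree $q_n+2$ at $1$. The derivatives $y'=f'/f$ and $\lambda_a'=1/(t-a)$ are used exactly. The result is a Hermitian rational iteration with $n$ evaluations.

## 2. Convergence Analysis

Let $F_1=F_2=1$ and $F_{k+1}=F_k+F_{k-1}$. Both proofs use a standard identity. If a list of nodes is split into groups $G$ with no common points, then
$$\psi[x_1,\dots,x_j]=\sum_G(\psi/\omega_G)[G],\qquad\omega_G(t)=\prod_{x_i\notin G}(t-x_i).\tag{7}$$

**Theorem 1.** *Let $n\ge6$ and $f(t)=(t-\alpha)^mg(t)$, where $m\ge1$ is any integer, $g\in C^n$ and $g(\alpha)\ne0$. For all $x\ne\alpha$ sufficiently close to $\alpha$, the method (3)–(6) is defined and*
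$$a_n-\alpha=O(|x-\alpha|^{q_n}),\qquad q_n\ge F_{n-2}+2.$$

**Proof.** Put $e=x-\alpha$ and $H=\ln|g|$, and call $v_i$ the *level* of $x_i$. Since $u(\alpha)=0$ and $u'(t)=1/m+O(t-\alpha)$, we have $s=e(1+O(e))$. We show by induction that $a_k-\alpha=O(e^{v_k+\sigma_k})$.

At stage $k$ consider any $a$ such that $\eta=|a-\alpha|/|e|^{v_k}$ satisfies
$$\eta=O(e)\quad(k\le6),\qquad\eta=O(e^2)\quad(k\ge7).\tag{8}$$
The starting value of the stage has this property. By (4) and the induction hypothesis, for $i\le k$,
$$\frac{x_i-a}{s^{v_i}}=\begin{cases}1+O(e),&i\le6,\\ 1+(-1)^is+O(e^2),&i\ge7.\end{cases}$$
The same holds with $\alpha$ in place of $a$. Hence $f(x_i)=g(\alpha)s^{mv_i}(1+O(e))$, and the arguments of all logarithms in (5) are $1+O(e)$.

Apply (7) with the levels as groups. Suppose that on level $w$ the function $\psi$, written in the variable $\tau=(t-a)/s^w$, is $O(B)$ together with its derivatives of order less than the number of nodes on that level. Then this level contributes
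$$O(B|e|^{\theta}),\qquad\theta=\sum_{i<j}\max(v_i-w,0),\tag{9}$$
to $\Delta_j\psi$. This gives the following table. Its constant entries hold up to $O(e)$.

| $j$ | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|
| $\Delta_j\lambda_a$ | $-1/2$ | $-1/3$ | $O(1)$ | $-1$ | $1$ | $s+O(e^2)$ | $2(-1)^js+O(e^2)$ |
| $\Delta_j\nu$ | $0$ | $0$ | $1$ | $0$ | $1$ | $2$ | $v_j-v_{j-1}$ |

The second row follows by applying (7) and (9) to $\nu-v_{j-1}$. In the first row, the entries for $j=3,4$ come from the Taylor coefficients of $\ln\tau$ at $1$.

For $j=6,7,8$ the double node of level 2 contributes
$$(-1)^{j-1}s^{S_{j-1}-2j+6}\Bigl((\tau^{6-j}\ln\tau)'\big|_{\tau=1}+O(e)\Bigr).$$
The leading terms are $-1$, $1$ and $-s$, respectively. For $j\ge8$ the nodes $x_j$ and $x_{j-1}$ contribute
$$\lambda_a(x_j)(1+O(e))-\lambda_a(x_{j-1})(1+O(e))=2(-1)^js+O(e^2).$$
By (9), all other contributions are $O(e)$ for $j=6,7$ and $O(e^2)$ for $j\ge8$. Here we use $\lambda_a(x_i)=O(e)$ at the single nodes, and $v_8=5$. We also have
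$$\Delta_j\frac1{t-a}=\frac{s^{S_{j-1}}}{\prod_{i\le j}(x_i-a)}=s^{-v_j}(1+O(e)).$$

The two points of level 1 are at a distance of exact order $e$ in the variable $\tau$. So $\Delta_j$ magnifies errors in the values by at most $O(e^{-3})$. Truncating the logarithms therefore changes $\Delta_jy$ and $\Delta_j\lambda_a$ by $O(e^{q_n})$, which affects none of our estimates.

Multiply the column of $b$ in (6) by $-s^{v_k}$. If $k\ge10$, also divide the column of $\mu$ by $s$. The resulting matrix is bounded, and its determinant stays away from zero. Indeed, up to $O(e)$:

- For $k=4$ its rows are $(-1/2,1)$ and $(-1/3,1)$.
- For $k=6$ they are $(-1/3,0,0)$, $(O(1),1,1)$ and $(-1,0,1)$.
- For $k\ge7$ its last column is $(0,0,1)^T$. The upper left $2\times2$ minor equals $1,-1,2$ for $k=7,8,9$. For $k\ge10$ this minor has nonzero constants of opposite signs in its first column and positive constants in its second.

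Put $d=\alpha-a$. By (5), $y=m\lambda_\alpha+M_0\nu+H+\text{const}$ for some number $M_0$. Moreover, $\Delta_jH=O(e^{S_{j-1}})$. On each level $\lambda_\alpha-\lambda_a+d/(t-a)$ is $O(\eta^2)$, together with its derivatives in $\tau$. Thus $(m,M_0,md)$ satisfies (6) with residual $O(\eta^2+|e|^{\sigma_k})$. Consequently
$$b-md=e^{v_k}O(\eta^2+|e|^{\sigma_k}),\qquad\mu-m=O(e).$$
The new error is $d-b/\mu$, so a correction replaces $\eta$ by $O(|e|\eta+|e|^{\sigma_k})$. Condition (8) persists, and after $\sigma_k$ corrections $\eta=O(e^{\sigma_k})$. This completes the induction.

Finally, $v_k\ge F_{k-3}$ and $S_k\ge F_{k-1}+2$ hold for $4\le k\le7$. They propagate through $v_{k+1}=v_k+S_{k-3}-2$. Hence $q_n=v_{n+1}+2\ge F_{n-2}+2$. □

The next theorem shows that this order is optimal up to a constant factor.

**Theorem 2.** *A Hermitian rational iteration with $n\ge1$ evaluations has order greater than $2F_n$ at only finitely many multiplicities. Derivatives of any order are allowed.*

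As in [4, 5], we move the root while keeping the data fixed, here infinitesimally. The additional idea is that a fixed rational formula cannot tell a large integer $m$ from a continuous parameter, nor $(x-\alpha)^m$ from an independent variable. Both may then be varied too.

**Proof.** Suppose there are infinitely many such multiplicities. Keep an infinite set $\mathcal M$ of them of one parity. We test the iteration on
$$f(t)=(t-\alpha)^m\exp H(t),\qquad H(t)=\sum_{j<n}c_jt^j,\qquad\theta=(\alpha,c_0,\dots,c_{n-1}).$$
We may restrict $f$ to any interval around $\alpha$. So for $m\in\mathcal M$ all nodes tend to $\alpha$ as $x\to\alpha$.

*Step 1: a field of coefficients.* Call a set or function *definable* if it is definable in $(\mathbb R,+,\cdot,<,\exp)$ from the constants of the program. By Wilkie's theorem [12], this structure is o-minimal: every subset of the line definable with real parameters is a finite union of points and intervals. Consequently [13], definable sets have nowhere dense boundaries, and definable functions are $C^1$ outside a nowhere dense definable set.

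There are countably many definable sets. By Baire's theorem we can fix $\theta_0\in\mathbb R^{n+1}$ lying on the boundary of none of them. Any definable set of pairs $(m,\theta)$, or else its complement, contains $(m_0,\infty)\times\{\theta_0\}$ for some integer $m_0$. By the choice of $\theta_0$, it then contains $(m_0,\infty)\times U$ for a neighbourhood $U$ of $\theta_0$.

The germs of definable functions along these product sets therefore form an ordered field $E$. It contains $m,\alpha,c_j$ and the constants of the program. It is closed under $\exp$, logarithms of positive elements, and partial differentiation.

*Step 2: a formal run.* Let $K=E((e))((Y))$, where $Y$ will stand for $e^m$. Let $\operatorname{val}$ be the lexicographic valuation in which $\operatorname{val}e=1$ and $\operatorname{val}Y$ exceeds every integer. Its valuation ring $\mathcal O$ has maximal ideal $e\mathcal O$ and residue field $E$. Elements of $e\mathcal O$ can be substituted into power series over $E$.

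Let $z=\rho e^v(1+\varepsilon)$, where $0\ne\rho\in E$, $v\ge1$ is an integer and $\varepsilon\in e\mathcal O$. Define in $K[[\xi]]$
$$\begin{aligned}L(z+\xi)&=\ln|\rho|+\ln(1+\varepsilon)+\ln(1+\xi/z),\\ f(\alpha+z+\xi)&=\pm Y^v\exp\bigl(mL(z+\xi)+H(\alpha+z+\xi)\bigr).\end{aligned}\tag{10}$$
The sign is $(\operatorname{sign}\rho)^m$, which is fixed by the parity of $\mathcal M$. Run the program in $K$ from $x=\alpha+e$. Read the evaluations from (10), and decide each test by the sign of the leading coefficient.

We check that this run describes the real ones. Consider rings $A[[e,Y/e^C]][e^{-1},Y^{-1}]$, where $A\subset E$ is a finitely generated $\mathbb Q$-algebra and $C\in\mathbb N$. After $A$ and $C$ are enlarged, any nonzero element is its leading term times an element of $1+(e,Y/e^C)$. So every operation of the run stays within such rings.

For large integers $m$, evaluation of coefficients at $(m,\theta_0)$ and the substitution $Y=e^m$ define a homomorphism to $\mathbb R((e))$, because $A$ is finitely presented. It takes (10) to the true expansion. For large $m$ it also takes the leading terms of finitely many given elements to leading terms of the same sign.

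Hence, for large $m\in\mathcal M$, every initial part of the formal run gives the Laurent expansions of the real run as $e\to0^+$. In particular, the formal run is Hermitian, never divides by zero, and has nodes $x_i=\alpha+z_i$ with $\operatorname{val}z_i>0$. We discard repeated requests.

From now on $v_i=\operatorname{val}z_i$ is the *level* of $x_i$, and $S_k=v_1+\dots+v_k$. Step 3 shows inductively that the levels are integers, so the formal run can be completed. It remains to prove that its output $w$ satisfies $\operatorname{val}(w-\alpha)\le2F_n$.

*Step 3: variations that preserve the data.* Write $z=t-\alpha$. Let $J_k=K[z]/\prod_{i\le k}(z-z_i)$ be the space of Hermite data at the first $k$ nodes, and let $P_k$ be the image of $\mathcal O[z]$ in it. The functions $1/z$ and $L$ define elements of $J_k$. So does $\nu$, which has value $v_i$ and zero derivatives at $z_i$.

Call $(b,\mu,M)\in e\mathcal O\times\mathcal O\times\mathcal O$ *$k$-admissible* if
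$$b/z+\mu L+M\nu\in P_k.$$
Let $p_k$ be the least value of $\operatorname{val}b$ over such triples. The sequence $p_k$ is nondecreasing, and $p_0=1$. The triple $(z_1\cdots z_k,0,0)$ is admissible, so $p_k$ is an integer and
$$p_k\le S_k\qquad(k\ge1).\tag{11}$$

Take a triple with $\operatorname{val}b=p_k$. Write $b/z+\mu L+M\nu=h$ in $J_k$, where $h=\sum_{j<k}h_jt^j$ and $h_j\in\mathcal O$. Let $D$ be the $\mathcal O$-linear combination of the termwise derivations $\partial_\alpha,\partial_m,\partial_{c_j},e\partial_e,Y\partial_Y$ given by
$$D\alpha=-b/m,\quad De=b/m,\quad Dm=\mu,\quad DY=(M+b/e)Y,\quad Dc_j=-h_j.$$
Then $\operatorname{val}Dw\ge\operatorname{val}w$ for all $w\in K$, and $Dx=0$. At a node with $Dx_i=0$, formula (10) gives the identities of series in $\xi$
$$DL=-\frac{D\alpha}{z}-\frac{De}{e}\,\nu,\qquad\frac{Df}{f}=\frac bz+\mu L+M\nu-h.\tag{12}$$
Since the information is Hermitian, induction shows that $D$ annihilates the first $k$ data. It therefore annihilates every quantity $w$ computed from them. Thus
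$$\operatorname{val}(w-\alpha)\le\operatorname{val}D(w-\alpha)=p_k,\qquad\text{and in particular}\quad v_{k+1}\le p_k.\tag{13}$$

*Step 4: uncertainty in $m$ forces uncertainty in $\alpha$.* We claim that every $k$-admissible triple with $\mu\ne0$ satisfies
$$p_k\le p_{k-1}+\operatorname{val}\mu.\tag{14}$$
This plays the part of the avoidance of Wronskian zeros in [5].

We may assume $\operatorname{val}b>p_{k-1}+\operatorname{val}\mu$. Let $D$ be the derivation of Step 3 for $k-1$. It annihilates $x_1,\dots,x_k$, so it acts on $J_k$, preserves $P_k$, and annihilates $\nu$.

The module $\Lambda=P_k+\mathcal O\nu$ is finitely generated and torsion-free over a valuation ring. Hence it is free, of rank $k$. Let $N(\psi)$ be the least valuation of a coordinate of $\psi\in J_k$ in a basis of $\Lambda$. Since $D\Lambda\subset\Lambda$, we have $N(D\psi)\ge N(\psi)$.

Put $\kappa=-b/(\mu D\alpha)\in e\mathcal O$. By (12),
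$$\mu(L+\kappa DL)=\mu L+b/z-(b/e)\nu\in\Lambda.$$
But $N(L+\kappa DL)=N(L)$. So $\mu L\in\Lambda$, and then $\mu DL\in\Lambda$. By (12) again, $\mu D\alpha/z\in\Lambda$. Thus some triple $(\mu D\alpha,0,M')$ is $k$-admissible, which proves (14).

*Step 5: the three highest levels can be discarded.* Call $k\ge3$ *flat* if the three largest of $v_1,\dots,v_k$ are equal. We claim that
$$p_k\le p_{k-1}+S_{k-3}\qquad\text{if }k\ge3\text{ is not flat}.\tag{15}$$

On level $v$ put $\tau=z/e^v$. Let $R_v$ be the image of $\mathcal O[\tau]$ in the Hermite data on that level. An element of $R_v$ whose values at the nodes are units is invertible. In particular $1/\tau\in R_v$.

Also $L\in R_v$. By the Chinese remainder theorem it suffices to check this for nodes at which $\tau$ has one and the same residue $\rho$. There $L$ is a power series in $\tau-\rho$ over $E$, so its divided differences in $\tau$ lie in $\mathcal O$.

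Let $\hat v$ be the highest level. Remove three nodes of highest levels from the list $z_1,\dots,z_k$. List the rest as $\zeta_1,\dots,\zeta_{k-3}$, with levels $w_1\ge\dots\ge w_{k-3}$. For $\psi=b/z+\mu L+M\nu+\beta$, the polynomial
$$Q(z)=\sum_{j=1}^{k-3}(\psi/z)[\zeta_1,\dots,\zeta_j]\;z\prod_{i<j}(z-\zeta_i)$$
interpolates $\psi$ on this shorter list. The requirement $\psi=Q$ in $J_k$ thus imposes three homogeneous linear conditions on $(b,\mu,M,\beta)\in K^4$. Take a nonzero solution, scaled so that
$$\min(\operatorname{val}b-\hat v,\ \operatorname{val}\mu,\ \operatorname{val}M,\ \operatorname{val}\beta)=0.\tag{16}$$

Then $\psi\in R_v$ on every level. In (7), level $v$ contributes to $(\psi/z)[\zeta_1,\dots,\zeta_j]$ a term of valuation at least $-\sum_{i\le j}\min(w_i,v)$. Therefore
$$Q=\sum_jd_j\,\frac z{e^{w_j}}\prod_{i<j}\frac{z-\zeta_i}{e^{w_i}},\qquad d_j\in\mathcal O.\tag{17}$$
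Put $\sigma=\sum w_i\le S_{k-3}$. By (17), the triple $e^\sigma(b,\mu,M)$ is $k$-admissible. If $\operatorname{val}b=\hat v$, then (15) follows from $\hat v\le p_{k-1}$. If $\operatorname{val}\mu=0$, it follows from (14).

Suppose neither holds, and let $v$ be the level of a removed node. Modulo $eR_v$, the function $\psi$ equals the constant $Mv+\beta$. By (17), $Q\in\mathcal O[\tau]$. Its reduction has no constant term, and has degree at most the number of $\zeta_i$ on level $v$. That number is smaller than the number of all nodes on this level. So $\psi=Q$ forces $Mv+\beta\in e\mathcal O$.

As $k$ is not flat, this holds for two different integers $v$. Hence $M,\beta\in e\mathcal O$, contrary to (16). This proves (15).

*Step 6: counting.* We prove by induction that
$$S_k+cp_k\le F_{k+2}-1+cF_{k+1}\qquad(0\le c\le3),\tag{18}$$
and that $p_k\le F_{k+1}$ unless $k$ or $k-1$ is flat.

For $k\le2$ both claims follow from $S_0=0$, $p_0=1$, (11) and (13). For $k\ge3$, the case $c=0$ of (18) follows from (13) and the case $c=1$ for $k-1$. So only $c=3$ needs proof, and it is automatic when $p_k\le F_{k+1}$.

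If none of $k,k-1,k-2$ is flat, (15) gives $p_k\le F_k+F_{k-1}=F_{k+1}$.

Otherwise let $j\in\{k-2,k-1,k\}$ be the last flat index. Put $A=F_{j-1}$ and $B=F_{j-2}$, so that $B\le A$ and $3B\le2A+1$. The largest of $v_1,\dots,v_j$ occurs at an index at most $j-2$, so it is at most $p_{j-3}$. From (11) and (18) we get
$$p_j\le S_j\le A+3B-1,\qquad S_{j-1}\le A+2B-1,\qquad S_{j-2}\le A+B-1.$$
There are three cases.

- If $k=j$, then $S_k+3p_k\le4A+12B-4\le9A+5B-1$, which is (18).
- If $k=j+1$, then $p_k\le2A+4B-2$ by (15), and $S_k\le2A+6B-2$ by (13). Hence $S_k+3p_k\le8A+18B-8\le14A+9B-1$, which is (18).
- If $k=j+2$, two uses of (15) give $p_k\le3A+6B-3\le5A+3B=F_{k+1}$.

This completes the induction. In every case the bound obtained for $p_k$, $k\ge1$, is at most $2F_k$.

By (13), the output $w$ satisfies $\operatorname{val}(w-\alpha)\le2F_n$. By Step 2, for large $m\in\mathcal M$ the real error is then at least a positive constant times $e^{2F_n}$ as $e\to0^+$. This contradicts the choice of $\mathcal M$. □

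**Remark 1.** Consider a Hermitian rational method with memory, started from one point. Its first $n$ evaluations form an iteration in our sense. So Theorem 2 also limits the accuracy it can reach after $n$ evaluations.

## 3. Efficiency Analysis

As in [1], the efficiency index of a method of order $p$ with $n$ evaluations is $p^{1/n}$. Let $p^*(n)$ be the supremum of the orders that one Hermitian rational iteration with $n$ evaluations can have at all multiplicities. Theorems 1 and 2 give
$$F_{n-2}+2\le p^*(n)\le2F_n\qquad(n\ge6).$$
We have $2F_n<\varphi^n$ for $n\ge2$, and $p^*(1)\le1$ by (11) and (13). Hence
$$\sup_np^*(n)^{1/n}=\lim_{n\to\infty}p^*(n)^{1/n}=\frac{1+\sqrt5}2,$$
and the supremum is not attained.

Table 1 compares the new method with those based on $u=f/f'$.

**Table 1.** Orders valid at every multiplicity

| $n$ | 6 | 8 | 10 | 12 | 16 | 20 | limiting index |
|---|---|---|---|---|---|---|---|
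| Kung–Traub method for $u$ (uses $f,f'$) | 4 | 8 | 16 | 32 | 128 | 512 | 1.414 |
| Hermite interpolation of $u$ (uses higher derivatives) | 6 | 12 | 27 | 54 | 243 | 972 | 1.442 |
| Method (3)–(6) (uses $f,f'$) | 5 | 11 | 26 | 63 | 424 | 2891 | 1.618 |

With one evaluation more than (2), the new method has fifth order at roots of every multiplicity. With ten evaluations its index is $1.385$, above the value $1.380$ reported in [1] for (2) at simple roots.

The index counts evaluations only. The arithmetic work and the working precision of (3)–(6) grow with $n$, and we report no numerical experiments. If a root is known to be simple, the methods of [3] have higher order.

## 4. Conclusions

We have constructed rational methods, free of second derivatives, whose order at every root of finite multiplicity grows like the Fibonacci numbers in the number of evaluations. Among Hermitian rational iterations that serve all multiplicities, their order is maximal up to a constant factor, and their efficiency index tends to the best possible value $(1+\sqrt5)/2$. We have not determined $p^*(n)$ exactly, and Theorem 2 does not cover non-Hermitian information.
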